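# Canonicity for Bounded First-Class Universe Levels from a Maximal Partial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-class universe levels allow a term to compute the level of a universe. In Chan and Weirich's type theory TTBFL, each such level also carries a strict upper bound in its type. Their proof of consistency and canonicity defines an inductive logical relation at every level, and establishes ten auxiliary results about it before turning to the typing rules. We replace the relation and these results by one existence lemma. A *partial model* is a partial function from types to sets of terms, both taken up to conversion, that is correct wherever it is defined. Over well-founded levels, a maximal partial model interprets every universe, since a minimal missing universe could be interpreted as the current domain. One induction on typing then gives consistency, canonicity and type safety for closed terms. Because derivations are finite, these hold over any strict partial order of levels. We also recover the original soundness theorem when the order is well founded and has no maximal element, and we include the usual proof of subject reduction, which needs only the latter condition. The proofs are classical and have not been mechanized.

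**Keywords:** type theory, universes, universe polymorphism, canonicity

## 1 Introduction

Dependent type theories avoid a type of all types by arranging their universes in a hierarchy of levels. When levels are first class, they are ordinary terms that functions can accept and return. Definitions can then be reused across the hierarchy, but the level of a type may be known only after computation. Two basic questions about such a theory are whether the empty type has no closed inhabitant (*consistency*), and whether closed terms compute to values of the expected form (*canonicity*).

Chan and Weirich [3] answer both for TTBFL, a theory with a type $\mathsf{Level}_<\,\ell$ of levels below $\ell$. Their concrete levels form a well-order with no greatest element. Following Liu, Chan and Weirich [10], in a style that goes back to Allen [2], they generate the graph of an interpretation of types inductively, inside a recursion on levels. Much of their proof then shows that this graph is a function, respects conversion, grows with the level, and can be inverted.

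Related theories have been treated by other constructions. Kovács [9] models first-class levels by induction–recursion. Danielsson, Favier and Kubánek [5] use logical relations to prove normalization for Agda-style levels, and Hu [8] treats a cumulative variant by normalization by evaluation. These two works prove more than canonicity, for systems other than TTBFL. Coquand [4] proves canonicity without an inductively defined relation, using an algebraic presentation with typed equality and a hierarchy of universes in the metatheory. Sterbac and Sterling [12] prove normalization for an algebraic presentation with explicit level polymorphism.

The closest ancestors of our proof are older. Aczel [1] builds interpretations over a model of the untyped λ-calculus, where convertible terms are equal. Harper [6] obtains type systems as least fixed points in an order of partial type systems, and iterates the construction so that each universe collects the types of an earlier stage. Martin and Woodruff [11] use Zorn's lemma to obtain a maximal partial truth predicate. We combine these ideas so that a single maximality argument supplies the function types and the whole hierarchy. We also use the fact that a derivation involves only finitely many levels, as Favonia, Angiuli and Mullanix [7] do for prenex polymorphism.

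The results are the following.

- We prove consistency and canonicity for closed terms of TTBFL over any strict partial order of levels (Section 4). Beyond the Church–Rosser theorem, the proof consists of one existence lemma and one induction on typing. Canonicity covers function types as well as the universes and level types treated in [3].
- For well-founded levels with no maximal element, we derive the soundness theorem of [3] for its original logical relation (Section 5).
- We deduce type safety from canonicity. To cover the remaining property proved in [3], we also give the standard proof of subject reduction for levels with no maximal element (Section 6). We claim no simplification of that proof.

Section 2 explains the idea and Section 3 recalls the theory. The main proof ends with Section 4 and uses nothing from later sections.

## 2 Motivation

We want to give each type $A$ a set $M(A)$ of terms, so that a function $f$ belongs to $M(\Pi x{:}A.\,B)$ exactly when

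$$f\,a\in M(B[x\mapsto a])\quad\text{for all } a\in M(A).$$

This is not a recursion on syntax, since $B[x\mapsto a]$ can be larger than the function type. Nor is it an inductive definition of membership, since $M(A)$ occurs as a hypothesis. The usual remedy is to generate the graph of $M$ inductively. Universes then call for a second recursion, because the members of $\mathsf U\,i$ must be settled before it can serve as the domain of a function type.

Soundness, however, does not need the least interpretation. It needs the interpreted types to have the right members, and it needs enough types to be interpreted. We make the first requirement a definition and obtain the second from maximality.

Suppose that $\bot$ and the level types are interpreted, and that no further function type can be added. The current domain is then closed under these type formers, which is all that the rules ask of a lowest universe. If $\mathsf U\,0$ is missing, we can therefore interpret it as the current domain. The same step works for any missing universe once those below it are present, including at a limit level. The set assigned to the new universe omits that universe itself, so the argument does not validate type-in-type.

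The ten auxiliary results of [3, Section 5.1] are accounted for as follows.

| Results in [3] | Why they are not needed here |
|---|---|
| Closure under reduction and conversion (three) | Convertible terms are identified. |
| Functionality (two) | $M$ is a function and has no level index. |
| Inversion (four) | These properties define a partial model. |
| Cumulativity (one) | A new universe is the entire current domain. |

## 3 The type theory

### 3.1 Syntax and typing

Fix a strict partial order $(L,<)$ of *concrete levels*, written $i,j$. We call it *cofinal* if it has no maximal element. The setting of [3] is that of a cofinal well-order. Terms, taken up to renaming of bound variables, are

$$a,b,c,A,B,C,k,\ell ::= x \mid i \mid \Pi x{:}A.\,B \mid \lambda x{:}A.\,b \mid b\,a \mid \bot \mid \mathsf{absurd}_A\,b \mid \mathsf U\,k \mid \mathsf{Level}_<\,\ell .$$

A *value* is a term that is not a variable, an application or an $\mathsf{absurd}$. We write $a[\sigma]$ for simultaneous substitution, and shorten $B[x\mapsto a]$ to $B[a]$ when $x$ is clear.

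Reduction $\to$ contracts one redex $(\lambda x{:}A.\,b)\,a$ to $b[a]$ anywhere in a term, annotations included. Conversion $\equiv$ is the equivalence relation it generates. All term formers and substitution respect $\equiv$.

The following rules are those of [3]. Whenever a context is extended by $x:A$, the variable $x$ is fresh for $\Gamma$, $A$ and $k$.

| Rule | Premises | Conclusion |
|---|---|---|
| Nil | none | $\vdash\cdot$ |
| Cons | $\vdash\Gamma$; $\ \Gamma\vdash A:\mathsf U\,k$ | $\vdash\Gamma,x:A$ |
| Var | $\vdash\Gamma$; $\ x:A\in\Gamma$ | $\Gamma\vdash x:A$ |
| Pi | $\Gamma\vdash A:\mathsf U\,k$; $\ \Gamma,x:A\vdash B:\mathsf U\,k$ | $\Gamma\vdash\Pi x{:}A.\,B:\mathsf U\,k$ |
| Lam | $\Gamma\vdash A:\mathsf U\,k$; $\ \Gamma\vdash\Pi x{:}A.\,B:\mathsf U\,k$; $\ \Gamma,x:A\vdash b:B$ | $\Gamma\vdash\lambda x{:}A.\,b:\Pi x{:}A.\,B$ |
| App | $\Gamma\vdash b:\Pi x{:}A.\,B$; $\ \Gamma\vdash a:A$ | $\Gamma\vdash b\,a:B[a]$ |
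| Mty | $\Gamma\vdash\mathsf U\,k:\mathsf U\,\ell$ | $\Gamma\vdash\bot:\mathsf U\,k$ |
| Abs | $\Gamma\vdash A:\mathsf U\,k$; $\ \Gamma\vdash b:\bot$ | $\Gamma\vdash\mathsf{absurd}_A\,b:A$ |
| Conv | $\Gamma\vdash a:A$; $\ \Gamma\vdash B:\mathsf U\,k$; $\ A\equiv B$ | $\Gamma\vdash a:B$ |
| Univ | $\Gamma\vdash k:\mathsf{Level}_<\,\ell$ | $\Gamma\vdash\mathsf U\,k:\mathsf U\,\ell$ |
| Level< | $\Gamma\vdash\mathsf U\,k_1:\mathsf U\,\ell_1$; $\ \Gamma\vdash k_0:\mathsf{Level}_<\,\ell_0$ | $\Gamma\vdash\mathsf{Level}_<\,k_0:\mathsf U\,k_1$ |
| Lvl | $\vdash\Gamma$; $\ i<j$ | $\Gamma\vdash i:\mathsf{Level}_<\,j$ |
| Trans | $\Gamma\vdash k_1:\mathsf{Level}_<\,k_2$; $\ \Gamma\vdash k_2:\mathsf{Level}_<\,k_3$ | $\Gamma\vdash k_1:\mathsf{Level}_<\,k_3$ |
| Cumul | $\Gamma\vdash A:\mathsf U\,k$; $\ \Gamma\vdash k:\mathsf{Level}_<\,\ell$ | $\Gamma\vdash A:\mathsf U\,\ell$ |

### 3.2 Reduction and conversion

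We need one classical fact about untyped terms. As in [3], the proof is Takahashi's [13].

**Lemma 1 (Church–Rosser).** *Convertible terms have a common reduct.*

*Proof.* Let parallel reduction $\Rightarrow$ be the least reflexive relation that is compatible with every term former and has $(\lambda x{:}A.\,b)\,a\Rightarrow b'[a']$ whenever $b\Rightarrow b'$ and $a\Rightarrow a'$. It lies between $\to$ and $\to^*$. Induction on $b\Rightarrow b'$ shows that $a\Rightarrow a'$ implies $b[a]\Rightarrow b'[a']$.

Define $((\lambda x{:}A.\,b)\,a)^\circ=b^\circ[a^\circ]$, and let $(-)^\circ$ commute with the outer constructor of every other term. Then $c\Rightarrow c'$ implies $c'\Rightarrow c^\circ$, by induction on $c$. Indeed, if $c=(\lambda x{:}A.\,b)\,a$, then $c'$ is $(\lambda x{:}A'.\,b')\,a'$ or $b'[a']$, with $b\Rightarrow b'$ and $a\Rightarrow a'$. By the induction hypotheses, both reduce in one parallel step to $b^\circ[a^\circ]$. The other cases follow by compatibility. Thus $\Rightarrow$ has the diamond property, and $\to$ is confluent. ∎

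**Corollary 2 (Values).** *Let $v$ be a value, and count each concrete level as a separate constructor.*

1. *If $a\equiv v$, then $a$ reduces to a value with the same outer constructor as $v$. It reduces to $v$ itself if $v$ contains no redex.*
2. *A value convertible to $v$ has the same outer constructor and convertible immediate subterms.*

*Proof.* A value can reduce only within its immediate subterms. Apply this to a common reduct. ∎

## 4 Consistency and canonicity

### 4.1 Partial models

Let $\mathcal T$ be the set of all terms modulo $\equiv$. In the model, a term stands for its class and equality means equality in $\mathcal T$. An *abstraction* is the class of some $\lambda x{:}A.\,b$.

Let $M$ be a partial function from $\mathcal T$ to subsets of $\mathcal T$. The assertion $a\in M(A)$ always includes that $M(A)$ is defined.

**Definition 3 (Formation closure).** Let $X\subseteq\operatorname{dom}M$. A function type $\Pi x{:}A.\,B$ is *ready in $X$* if $A\in X$ and $B[a]\in X$ for all $a\in M(A)$. The set $X$ is *formation-closed* if it contains $\bot$, every $\mathsf{Level}_<\,i$, and every function type ready in $X$.

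**Definition 4 (Model).** $M$ is a *partial model* if each $C\in\operatorname{dom}M$ satisfies one of the following clauses.

- **M-Mty.** $C=\bot$ and $M(C)=\varnothing$.
- **M-Level.** $C=\mathsf{Level}_<\,i$ and $M(C)=\{j\mid j<i\}$.
- **M-Pi.** $C=\Pi x{:}A.\,B$ is ready in $\operatorname{dom}M$, and $M(C)$ is the set of abstractions $f$ such that $f\,a\in M(B[a])$ for all $a\in M(A)$.
- **M-Univ.** $C=\mathsf U\,i$, the set $M(C)$ is a formation-closed subset of $\operatorname{dom}M$, and for all $j<i$ we have $\mathsf U\,j\in M(C)$ and $M(\mathsf U\,j)\subseteq M(C)$.

A *model* is a partial model whose domain is formation-closed and contains every $\mathsf U\,i$.

By Corollary 2, distinct concrete levels remain distinct in $\mathcal T$, the clauses are mutually exclusive, and the class of a function type determines $A$ and each $B[a]$. Hence a value in $\operatorname{dom}M$ satisfies the clause for its own constructor, with its own components. In particular, if $\mathsf U\,k$ or $\mathsf{Level}_<\,k$ is in the domain, then $k$ equals a concrete level.

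**Lemma 5 (Existence).** *If $<$ is well founded, there is a model.*

*Proof.* A clause that holds for $C$ in $M$ also holds in any partial function extending $M$, because it consults $M$ only at points already in its domain. For M-Univ, note that whether $X$ is formation-closed depends only on the restriction of $M$ to $X$. The union of a chain of partial models, including the empty chain, is therefore a partial model. By Zorn's lemma there is a maximal one, $M$. Put $D=\operatorname{dom}M$.

The set $D$ is formation-closed. Otherwise it would omit $\bot$, some $\mathsf{Level}_<\,i$, or a function type ready in $D$. We could then extend $M$ to that type, using the set prescribed by its clause.

Suppose that $D$ omits some $\mathsf U\,i$, and take $i$ minimal. For $j<i$ we have $\mathsf U\,j\in D$, and so $M(\mathsf U\,j)\subseteq D$ by M-Univ. Thus adding the entry $\mathsf U\,i\mapsto D$ gives a larger partial model, a contradiction. ∎

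### 4.2 Fundamental soundness theorem

Given a model $M$, write $\sigma\vDash\Gamma$ when $x[\sigma]\in M(A[\sigma])$ for every $x:A$ in $\Gamma$.

**Theorem 6 (Soundness).** *In any model $M$, if $\Gamma\vdash a:A$ and $\sigma\vDash\Gamma$, then $a[\sigma]\in M(A[\sigma])$.*

*Proof.* We use induction on the typing derivation, for all $\sigma$ at once, with the letters of Section 3.1. Write $\bar t$ for $t[\sigma]$ and $t_c$ for $t[\sigma,x\mapsto c]$. If $c\in M(\bar A)$, then $(\sigma,x\mapsto c)\vDash\Gamma,x:A$, so the induction hypothesis applies under the binder.

- *Var, Conv.* The first is the assumption on $\sigma$. In the second, $\bar A=\bar B$.
- *Pi.* Let $X=M(\mathsf U\,\bar k)$. The premises give $\bar A\in X$, and $B_c\in X$ for all $c\in M(\bar A)$. The function type is ready in $X$, so it belongs to $X$.
- *Lam.* The first premise gives $\bar A\in M(\mathsf U\,\bar k)\subseteq\operatorname{dom}M$. The third gives $b_c\in M(B_c)$ for all $c\in M(\bar A)$. The function type is therefore ready in $\operatorname{dom}M$, and so belongs to it. Since $(\lambda x{:}A.\,b)[\sigma]\;c=b_c$, M-Pi gives the conclusion.
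- *App.* M-Pi gives $\bar b\,\bar a\in M(B_{\bar a})$, and $B_{\bar a}=B[a][\sigma]$.
- *Abs.* The second premise would give $\bar b\in M(\bot)=\varnothing$, so there is no such $\sigma$.
- *Mty.* The premise gives $\mathsf U\,\bar k\in M(\mathsf U\,\bar\ell)\subseteq\operatorname{dom}M$. Thus $M(\mathsf U\,\bar k)$ is defined and formation-closed, and contains $\bot$.
- *Level<.* In the same way, $M(\mathsf U\,\bar k_1)$ is defined and formation-closed. It contains $\mathsf{Level}_<\,\bar k_0$, since the second premise makes $\bar k_0$ concrete.
- *Lvl.* The domain contains $\mathsf{Level}_<\,j$, and M-Level applies.
- *Trans.* The premises give concrete levels $\bar k_1<\bar k_2<\bar k_3$, so $\bar k_1\in M(\mathsf{Level}_<\,\bar k_3)$.
- *Univ, Cumul.* The premise on $k$ gives concrete levels $\bar k<\bar\ell$. A model interprets $\mathsf U\,\bar\ell$, and M-Univ gives both $\mathsf U\,\bar k\in M(\mathsf U\,\bar\ell)$ and $M(\mathsf U\,\bar k)\subseteq M(\mathsf U\,\bar\ell)$. ∎

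**Theorem 7 (Consistency and canonicity).** *Let $L$ be any strict partial order. If $\cdot\vdash a:A$, then $a$ reduces to a value. Moreover:*

1. *$A$ is not $\bot$.*
2. *If $A$ is $\mathsf U\,k$, then $a$ reduces to $\bot$, to a function type, or to $\mathsf U\,i$ or $\mathsf{Level}_<\,i$ for a concrete $i$.*
3. *If $A$ is $\mathsf{Level}_<\,\ell$, then $a\to^* j$ and $\ell\to^* i$ for concrete levels $j<i$.*
4. *If $A$ is a function type, then $a$ reduces to some $\lambda x{:}A'.\,b$.*

*Proof.* The derivation, including its conversions, mentions finitely many concrete levels. Restricting $L$ to these, we may assume that $L$ is finite and hence well founded. Lemma 5 gives a model $M$, and Theorem 6 with the identity substitution gives $a\in M(A)$.

Now read the clause for $A$. M-Mty is impossible. Under M-Level, $a$ equals a concrete level below the concrete bound. Under M-Pi, $a$ is an abstraction. Under M-Univ, $a\in\operatorname{dom}M$, so $a$ equals a value of one of the four forms in (2). Corollary 2 turns these equalities in $\mathcal T$ into the stated reductions. ∎

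Parts (1)–(3) contain the consistency and canonicity results of [3].

The use of choice is inessential. If $L$ is finite or well ordered, the terms can be well ordered. Zorn's lemma can then be replaced by a transfinite iteration that always adds the first entry offered by the proof of Lemma 5.

## 5 Recovering the logical relation

The soundness theorem of [3] is phrased in terms of a particular relation $⟦A⟧_i\searrow P$ between terms and sets of terms. Theorem 7 does not need that relation, but our method also proves the theorem about it. In this section, $L$ is well founded and cofinal.

The relation is defined by recursion on $i$, and for each $i$ it is generated by five rules.

- **I-Mty.** $⟦\bot⟧_i\searrow\varnothing$.
- **I-Level.** $⟦\mathsf{Level}_<\,j⟧_i\searrow\{z\mid z\to^* j'\text{ for some }j'<j\}$.
- **I-Univ.** If $j<i$, then $⟦\mathsf U\,j⟧_i\searrow\{z\mid\exists P.\ ⟦z⟧_j\searrow P\}$.
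- **I-Step.** If $A\Rightarrow B$ and $⟦B⟧_i\searrow P$, then $⟦A⟧_i\searrow P$.
- **I-Pi.** Suppose that $⟦A⟧_i\searrow P$, that a relation $R$ relates each $y\in P$ to some set, and that $R(y,Q)$ implies $⟦B[y]⟧_i\searrow Q$. Then
$$⟦\Pi x{:}A.\,B⟧_i\searrow\{f\mid f\,y\in Q\text{ whenever }y\in P\text{ and }R(y,Q)\}.$$

This relation has least universes, and does not require functions to be abstractions. We adjust Definition 4 to match. Call $X\subseteq\operatorname{dom}M$ an *$i$-candidate* if it is formation-closed, and $\mathsf U\,j\in X$ and $M(\mathsf U\,j)\subseteq X$ for all $j<i$. A *tight model* is defined like a model, with two changes:

- In M-Pi, $f$ ranges over all of $\mathcal T$.
- In M-Univ, $M(\mathsf U\,i)$ must be an $i$-candidate that is minimal under inclusion.

Tight models exist by the proof of Lemma 5. Minimality survives extension, since it depends only on the restriction of $M$ to $M(\mathsf U\,i)$. In the last step, assign to $\mathsf U\,i$ the intersection of all $i$-candidates. That step shows that $D$ is one, and an intersection of $i$-candidates is an $i$-candidate. Theorem 6 holds for tight models with the same proof, which never assumes that a member of a function type is an abstraction.

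Fix a tight model $M$, and identify each subset of $\mathcal T$ with the set of its representatives.

**Lemma 8 (Agreement).** *$⟦A⟧_i\searrow P$ holds if and only if $A\in M(\mathsf U\,i)$ and $P=M(A)$.*

*Proof.* We use well-founded induction on $i$. By the induction hypothesis, the set in I-Univ is $M(\mathsf U\,j)$. By Corollary 2, the set in I-Level is $M(\mathsf{Level}_<\,j)$.

The forward direction is an induction on the derivation, in which only I-Pi remains to be checked. There $A\in M(\mathsf U\,i)$ and $P=M(A)$. For each $y\in P$ we have $B[y]\in M(\mathsf U\,i)$, and $R$ relates $y$ to exactly one set, $M(B[y])$. So the function type is ready in $M(\mathsf U\,i)$, and I-Pi assigns it the set given by M-Pi.

For the converse, let $X$ consist of those $C\in M(\mathsf U\,i)$ such that $⟦C'⟧_i\searrow M(C)$ for every representative $C'$ of $C$. By minimality, it suffices to show that $X$ is an $i$-candidate.

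- A term convertible to $\bot$, to $\mathsf{Level}_<\,j$, or to $\mathsf U\,j$ with $j<i$ reduces to that term. The matching rule and I-Step put these types in $X$.
- For $j<i$, a derivation at index $j$ is also one at index $i$, by transitivity. The induction hypothesis therefore gives $M(\mathsf U\,j)\subseteq X$.
- A representative of a function type ready in $X$ reduces to some $\Pi x{:}A.\,B$. Apply I-Pi, with $R$ the graph of $y\mapsto M(B[y])$ on $M(A)$, and then I-Step. ∎

Say that $a$ *realizes* $A$ if $⟦A⟧_i\searrow P$ and $a\in P$ for some $i$ and $P$. The following is the soundness theorem of [3], with its definition of semantic typing unfolded.

**Corollary 9 (Soundness for the logical relation).** *Let $L$ be well founded and cofinal. If $\Gamma\vdash a:A$, and $x[\sigma]$ realizes $B[\sigma]$ for every $x:B$ in $\Gamma$, then $a[\sigma]$ realizes $A[\sigma]$.*

*Proof.* Put $W=\bigcup_i M(\mathsf U\,i)$. By Lemma 8, $c$ realizes $C$ exactly when $C\in W$ and $c\in M(C)$. So $\sigma\vDash\Gamma$, and by Theorem 6 it remains to show that $A[\sigma]\in W$. We use induction on the derivation, with $\Gamma$ and $\sigma$ fixed.

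For Var this is assumed. For Lam, Abs and Conv, apply Theorem 6 to the premise that places the type in a universe. For App, the induction hypothesis puts the function type in some $M(\mathsf U\,i)$, and we take $i$ minimal. The function type is ready in that set, since deleting it would otherwise leave a smaller $i$-candidate. Theorem 6 for the argument then puts the instantiated codomain in $W$. In all other rules, $A[\sigma]$ is a universe or level type in $\operatorname{dom}M$, and these lie in $W$ by cofinality. ∎

## 6 Type safety

### 6.1 Progress and safety

Call-by-name reduction is contained in $\to$, and it can contract the head redex of $(\lambda x{:}A.\,b)\,a_1\cdots a_n$ for $n\ge1$. We use nothing else about it. The next statement includes both progress and type safety as formulated in [3].

**Corollary 10 (Type safety).** *Let $L$ be any strict partial order. If $\cdot\vdash a:A$ and $a\to^* b$, then $b$ is a value or takes a call-by-name step.*

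*Proof.* By Theorem 7 and Corollary 2, $b$ reduces to a value. Write $b=h\,a_1\cdots a_n$, where $h$ is not an application. Suppose that $b$ has no head redex. Then every reduction sequence from $b$ preserves $n$ and the outer constructor of $h$. It can reach a value only if $b$ is already one. ∎

### 6.2 Subject reduction

Subject reduction concerns arbitrary contexts and is independent of the model. We follow the standard syntactic route, as [3] does.

**Lemma 11 (Structural properties).** *Suppose that $\Gamma\vdash c:C$. Then $\vdash\Gamma$, and the following hold.*

1. *Substitution. If $\vdash\Delta$, and $\Delta\vdash x[\sigma]:B[\sigma]$ for all $x:B$ in $\Gamma$, then $\Delta\vdash c[\sigma]:C[\sigma]$.*
2. *Inversion.*
   - *If $c$ is $\Pi x{:}A.\,B$, then $\Gamma,x:A\vdash B:\mathsf U\,k$ for some $k$.*
   - *If $c$ is $\mathsf{Level}_<\,\ell$, then $\Gamma\vdash\mathsf U\,\ell:\mathsf U\,k$ for some $k$.*
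   - *If $c$ is $\lambda x{:}A.\,b$, then $\Gamma\vdash A:\mathsf U\,k$, $\ \Gamma,x:A\vdash b:B$ and $C\equiv\Pi x{:}A.\,B$ for some $k,B$.*
3. *Regularity. If $L$ is cofinal, then $\Gamma\vdash C:\mathsf U\,k$ for some $k$.*

*Proof.* Every typing rule has a premise in the same context, so $\vdash\Gamma$ follows by induction.

(1) We use induction on typing twice. The first pass treats renamings that send declarations of $\Gamma$ to declarations of $\Delta$, and yields weakening. The second treats general $\sigma$. In Pi and Lam, the first premise gives $\vdash\Delta,x:A[\sigma]$, and we extend $\sigma$ by $x\mapsto x$. The extension meets the hypothesis directly in the first pass, and by weakening and Var in the second. The case Var uses the hypothesis on $\sigma$, and every other case reapplies its rule.

(2) Follow the first premises of Conv, Trans and Cumul upwards to the rule that introduces $c$. Its premises give the required typings, after an application of Univ in the second case. Below Lam only Conv can occur on this path, since a function type is convertible to neither a universe nor a level type.

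(3) We use induction on typing. For Var, use $\vdash\Gamma$ and weakening. For Lam, Mty, Abs, Conv and Level<, the claim is a premise. For Pi and Trans, it is an induction hypothesis. For App, apply inversion to the induction hypothesis for the function, and substitute the argument. For Univ and Cumul, apply inversion to the induction hypothesis for $k:\mathsf{Level}_<\,\ell$. For Lvl, choose $j'>j$. Then $\mathsf U\,i:\mathsf U\,j$ and $j:\mathsf{Level}_<\,j'$ are derivable, and they give $\mathsf{Level}_<\,j:\mathsf U\,i$. ∎

**Theorem 12 (Subject reduction).** *Let $L$ be cofinal. If $\Gamma\vdash c:C$ and $c\to^* c'$, then $\Gamma\vdash c':C$. In particular, this holds when $c\Rightarrow c'$.*

*Proof.* We treat a single step, by induction on typing. By regularity and Conv, it is enough to give $c'$ a type convertible to $C$.

For Conv, Trans and Cumul, apply the induction hypothesis to the first premise and reapply the rule. For the other rules, suppose first that the step is inside an immediate subterm of $c$. Apply the induction hypothesis to the premises whose subjects change, and reapply the rule. If the domain in Pi or Lam changes from $A$ to $A'$, the last premise must also be moved to the context $\Gamma,x:A'$. Substitution with the identity does this, since $\Gamma,x:A'\vdash x:A$ by Var, weakening and Conv.

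The remaining case is App with $(\lambda x{:}A'.\,b)\,a\to b[a]$, where the function has type $\Pi x{:}A.\,B$ and $\Gamma\vdash a:A$. Inversion and Corollary 2 give $\Gamma\vdash A':\mathsf U\,k$ and $\Gamma,x:A'\vdash b:B'$, with $A'\equiv A$ and $B'\equiv B$. By Conv, $\Gamma\vdash a:A'$. Substitution gives $\Gamma\vdash b[a]:B'[a]$, and $B'[a]\equiv B[a]$. ∎

## 7 Conclusion and future work

Consistency and canonicity for TTBFL follow from the existence of a maximal partial model. The properties usually proved about a logical relation become a definition, and one extension argument interprets all the universes. The resulting theorem about closed terms needs only a strict partial order of levels.

The restriction to finitely many levels uses the absence of level operators. With a successor operator, for example, the levels mentioned in a derivation need not be closed under computation, so that step would have to be revisited. Our proof also says nothing about normalization of open terms, since soundness is vacuous in a context that assumes $\bot$. Finally, a mechanization would allow a direct comparison with the Lean development of [3].
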